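# Synchronized Trading with Separate Fixed Transaction Costs

Claude

*Autonomous unpublished manuscript*

### Abstract

The ergodic impulse control problem associated with the Merton problem under small transaction costs is studied when each asset carries its own fixed and proportional cost. With uncorrelated returns, the assets are traded one at a time. Weak correlation is shown to destroy this structure, although a joint trade saves no fee. For any number of assets, generic return correlations of small order $\epsilon$, and noise correlations $o(\sqrt\epsilon)$, every subset of the assets is traded simultaneously with positive long-run frequency. For two assets in this regime, the frequency is $\exp(-(\pi^2/2+o(1))/\vartheta)$, where $\vartheta$ is explicit and of order $\sqrt\epsilon$. To leading order, $\vartheta$ is also the angle by which two corners of the no-trade region are pinched.

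## 1 Introduction

We consider an investor who pays a fixed fee for every asset she trades, possibly together with a proportional cost. When costs are small, homogenization formally reduces her problem to the long-run control of a Brownian motion, which represents her deviation from the Merton portfolio. This approach is due to Soner and Touzi [17]. It was carried out for several assets with proportional costs in [15], and for one flat fee covering the whole portfolio in [2].

A flat fee gives an obvious reason to trade many assets together. Separate fees give none. Indeed, Liu [13] showed that, with exponential utility and uncorrelated returns, the problem splits into one-asset problems. The no-trade region is then a box. Brownian motion never hits the edges of a box, so after time zero no two assets are traded at the same instant. *Does this remain true when the returns are correlated?*

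Altarovici, Reppen and Soner [3, Section 5.8] computed the no-trade region for two correlated assets with separate fees. They found that it is pinched around one diagonal, and that the effect disappears without correlation. Their computations also show states from which both assets should be traded. Such states exist without correlation too. The question is whether the optimally controlled portfolio ever reaches them.

The same question has a history in price setting. Sheshinski and Weiss [16] compared staggered and synchronized adjustment for a multiproduct firm under deterministic inflation. In the Brownian model of Alvarez and Lippi [4], synchronization comes from a common fee. Abbring and Yu [1] obtain simultaneous stopping in games driven by a common shock. In our problem the fees are additive and the noise has full rank. We know of no earlier proof of synchronization, or of pinching, in this setting.

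### Main themes

The first theme is that synchronization is the rule under weak correlation. Theorem 2.4 assumes return correlations of small order $\epsilon$ and noise correlations $o(\sqrt\epsilon)$. It shows that, generically, each of the $2^d-1$ baskets of assets is traded with positive frequency. It also identifies a pattern of purchases and sales that occurs for each basket, namely the one that minimizes the variance of the traded position.

The second theme is a sharp description for two assets, where noise correlations of order $\sqrt\epsilon$ are also allowed. Theorem 2.5 shows that, borderline cases aside, one quadratic polynomial decides the fate of each corner of the box. Either the corner persists with an explicit angle, or it opens and produces joint trades with an explicit exponential rate. Their frequency is smaller than every power of $\epsilon$, so an expansion in the correlation cannot detect it.

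Both theorems concern the ergodic problem and weak correlations. We do not study convergence of the original Merton problem to the ergodic one.

The proofs rewrite the equation near a corner as a system of obstacle problems indexed by baskets. We borrow the directional monotonicity and convexity arguments of the classical obstacle problem [6, 14]. In the plane, a Legendre transform relates the limiting system to the Monge–Ampère equation in a quadrant. Le and Savin [12] found quadratic solutions and solutions with a conical singularity for that equation, and Lemma 4.5 is a form of their threshold condition. The special role of right angles is also known in Hele-Shaw flow [11].

## 2 Model and main results

### 2.1 Deviations, trading strategies, and costs

Let $d\ge2$ and let $B$ be a standard $d$-dimensional Brownian motion. A strategy consists of stopping times $0\le\tau_1<\tau_2<\cdots$ tending to infinity and nonzero $\mathscr F_{\tau_n}$-measurable trades $m_n\in\mathbb R^d$. The deviation from the Merton portfolio is
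$$X_t=x+\alpha B_t+\sum_n m_n1_{\{\tau_n\le t\}}.$$
Set $A=\frac12\alpha\alpha^\top$ and $L=\sum A_{ij}\partial_{ij}$. We scale the coordinates so that $A_{ii}=1$, and we measure angles in these coordinates. Thus $A$ is the correlation matrix of the noise. The running and trading costs are
$$f(x)=\sum_iq_ix_i^2+\epsilon\sum_{i<j}R_{ij}x_ix_j,\qquad k(m)=\sum_i\big(K_i1_{\{m^i\ne0\}}+\lambda_i|m^i|\big).$$
The investor minimizes $\limsup_{t\to\infty}\mathbb E[\mathcal C_t]/t$, where
$$\mathcal C_t=\int_0^tf(X_s)\,ds+\sum_{0<\tau_n\le t}k(m_n).$$

**Assumption 2.1.** *The numbers $q_i,K_i>0$ and $\lambda_i\ge0$ and the symmetric matrix $R$ are fixed. The parameter $\epsilon>0$ is small, and $A=I+O(\sqrt\epsilon)$.*

The constants $c,C>0$ do not depend on $\epsilon$. Unless stated otherwise, $o(\cdot)$ refers to $\epsilon\to0$. All estimates are locally uniform in $(q,K,\lambda,R)$, so these parameters may also vary with $\epsilon$, provided they converge to values satisfying our hypotheses.

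**Remark 2.2.** This is the problem of [3, Sections 5.3 and 5.8]. There the matrix of $f$ is a multiple of the return covariance, and $\alpha=(I-\theta_z\mathbf 1^\top)\operatorname{diag}[\theta]\,\sigma$, where $\sigma$ is the volatility matrix and $\theta(z)$ is the Merton position at wealth $z$. If $\theta_z=0$, as for exponential utility, the $A_{ij}$ equal the return correlations up to sign, and $A=I+O(\epsilon)$. For power utility there is an additional term of the order of the Merton weights, so our assumptions on $A$ also restrict those weights.

### 2.2 The corrector equation

For one asset the solution is a band strategy [7]. Let $0\le y_i<b_i$ be the unique solution of
$$K_i=\tfrac{q_i}{12}(b_i-y_i)^3(b_i+y_i),\qquad \lambda_i=\tfrac{q_i}3b_iy_i(b_i+y_i).$$
The band strategy trades asset $i$ from $\pm b_i$ to $\pm y_i$. Put
$$\ell_i=b_i-y_i,\qquad a_i=\tfrac{q_i}3(b_i^2+b_iy_i+y_i^2),\qquad c_i=q_ib_i^2-a_i>0 .$$
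Let $w_i$ be the even function with $w_i(0)=0$, $w_i'=a_ix-q_ix^3/3$ on $[0,b_i]$, and $w_i'=\lambda_i$ on $[b_i,\infty)$. On $[-b_i,b_i]$ we have $w_i'-\lambda_i=\frac{q_i}3(x-y_i)(b_i-x)(x+y_i+b_i)$. Consequently,
$$K_i+\lambda_i|z-x|+w_i(z)-w_i(x)\ge0.\tag{2.1}$$
The left side is at least $K_i$ if $|z|\ge|x|$. It vanishes exactly when $|x|\ge b_i$ and $z=y_i\operatorname{sgn}x$, and it is bounded away from zero at any positive distance from that set.

Write $w^0=\sum w_i(x_i)$, $a^0=\sum a_i$, $f^0=\sum q_ix_i^2$ and $\mathcal B=\prod(-b_i,b_i)$. For every $A$ with unit diagonal,
$$g:=Lw^0+f^0-a^0=\sum_i(q_ix_i^2-a_i)1_{\{|x_i|>b_i\}}\ge0 .$$

Define $M_iw(x)=\inf_s\{w(x+se_i)+K_i+\lambda_i|s|\}$, and let $M_T$ be the composition of the $M_i$ for $i\in T$. The corrector equation is
$$\min\big\{Lw+f-a,\ \min_iM_iw-w\big\}=0,\tag{2.2}$$
and the no-trade region is $\mathcal N=\{w<\min_iM_iw\}$. The *regret* of a strategy is the nondecreasing process
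$$\mathcal R_t=\int_0^t(Lw+f-a)(X_s)\,ds+\sum_{0<\tau_n\le t}\big(k(m_n)+w(X_{\tau_n})-w(X_{\tau_n-})\big).$$
A strategy is *efficient* if $\mathcal R\equiv0$ almost surely. This excludes mistakes that are too rare to affect a long-run average.

**Proposition 2.3.** *Under Assumption 2.1, equation (2.2) has a solution with $w\in C^{1,1}_{loc}$ and $|a-a^0|+\|w-w^0\|_\infty\le C\epsilon$. The minimal average cost is $a$. Efficient strategies exist and are optimal. Every optimal strategy whose state process is stationary is efficient.*

We fix this solution from now on.

### 2.3 Main results

Let $\emptyset\ne S\subset\{1,\dots,d\}$ and $\sigma\in\{\pm1\}^S$. Let $N_t(S,\sigma)$ count the trades in $(0,t]$ that involve exactly the assets in $S$, with signs $\sigma$. Denote by $\underline n(S,\sigma)$ and $\overline n(S,\sigma)$ the lower and upper limits of $\mathbb E[N_t(S,\sigma)]/t$.

**Theorem 2.4.** *In addition to Assumption 2.1, let $A=I+o(\sqrt\epsilon)$. Suppose that $\pm\sigma$ are the only minimizers over $\{\pm1\}^S$ of*
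$$\sum_{i,j\in S,\ i<j}R_{ij}\ell_i\ell_j\sigma_i\sigma_j .$$
*Then, for all sufficiently small $\epsilon>0$, every efficient strategy satisfies $\underline n(S,\sigma)>0$.*

*In particular, if $R$ lies outside a finite union of hyperplanes and $\epsilon$ is sufficiently small, every nonempty set of assets is traded simultaneously with positive frequency.*

**Theorem 2.5.** *In addition to Assumption 2.1, let $d=2$ and $A_{12}/\sqrt\epsilon\to\bar A$. Take $S=\{1,2\}$ and $\sigma\in\{\pm1\}^2$, and put*
$$\kappa=\frac1{c_1}+\frac1{c_2},\qquad H(y)=y^2-\sigma_1\sigma_2\big(2\bar Ay+\kappa R_{12}\ell_1\ell_2\big).$$

*(i) Suppose that $H>0$ on $(-\infty,0]$. Then, uniformly over efficient strategies, both $\underline n(S,\sigma)$ and $\overline n(S,\sigma)$ are of the form*
$$\exp\Big(-\frac{\pi+o(1)}{\sqrt\epsilon}\int_{-\infty}^0\frac{dy}{H(y)}\Big).$$

*(ii) Suppose that $H(y)<0$ for some $y\le0$, and let $y_*$ be the larger root of $H$. For small $\epsilon$, efficient strategies almost surely make no trade of type $(S,\sigma)$ after time zero. Moreover, $\mathcal N$ has a corner at a point $x^*=-(\sigma_1b_1,\sigma_2b_2)+o(1)$. In a neighborhood of $x^*$, it lies between two sectors with vertex $x^*$, each of opening*
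$$\frac\pi2-(y_*+o(1))\sqrt\epsilon .$$

**Remark 2.6.** Let $R_{12}>0$, $\bar A=0$ and $\vartheta=\sqrt{\epsilon\kappa R_{12}\ell_1\ell_2}$. The corners near $\pm(b_1,b_2)$ are pinched by the angle $(1+o(1))\vartheta$. These are the directions observed in [3]. At the other two corners the investor buys one asset and sells the other, with frequency $\exp(-(\pi^2/2+o(1))/\vartheta)$. For two identical assets with return correlation $\rho$ and no proportional costs, $\vartheta=\sqrt{6\rho}$.

If instead $\bar A>\sqrt{\kappa R_{12}\ell_1\ell_2}$, then case (ii) holds at all four corners. Hence $o(\sqrt\epsilon)$ cannot be replaced by $O(\sqrt\epsilon)$ in Theorem 2.4.

## 3 Proof of Proposition 2.3

### 3.1 Construction and verification

*Step 1.* For $\beta\in(0,1]$, let $u$ be the value function for the discount rate $\beta$, the running cost $f-a^0+\beta w^0$ and the trading cost $k$. Put $\psi=u-w^0$. Using the same trades from two initial points shows that $u$ is continuous. By standard dynamic programming [5], it is a viscosity solution of (2.2) with $a^0+\beta\psi$ in place of $a$.

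By Itô's formula, $\psi$ is the value function for the running cost $g+f-f^0$ and the trading cost
$$\hat k=k(m)+w^0(x+m)-w^0(x)\ge0.$$
Since $|f-f^0|\le C\epsilon(1+g)$, this running cost is at least $g/2-C\epsilon$. Under the band strategy it is at most $C\epsilon$, and $\hat k=0$. Thus $|\beta\psi|\le C\epsilon$.

*Step 2.* Fix closed balls $D\subset D'\subset\mathcal B$ centered at zero, with $D$ much smaller than $D'$. Let $\chi=e^{-N|x|^2}$, with $N$ so large that $L\chi\ge2\chi$ outside $D$. Let $\tau$ be the hitting time of $D$.

Band trades increase $\chi$, so the band strategy satisfies $\mathbb E\int_0^\tau e^{-\beta s}ds\le C$. Dynamic programming gives $\psi\le\max_D\psi+C\epsilon$.

For the reverse bound, take $t=C_0\epsilon$ with $C_0$ large. Then $g/2-C\epsilon+t(L-\beta)\chi\ge0$ outside $D$. By (2.1), every trade satisfies $\hat k+t(\chi(x+m)-\chi(x))\ge0$. Itô's formula for $t\chi$, under an arbitrary strategy, now gives $\psi\ge\min_D\psi-C\epsilon$. Hence
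$$\operatorname{osc}\psi\le\operatorname{osc}_D\psi+C\epsilon.$$

If $\operatorname{osc}\psi$ is below a small fixed constant, (2.1) shows that $D'$ is in the no-trade region. Then $|L\psi|\le C\epsilon$ in $D'$, and the interior gradient estimate gives $\operatorname{osc}_D\psi\le\frac12\operatorname{osc}\psi+C\epsilon$. So in fact $\operatorname{osc}\psi\le C\epsilon$.

With $A$ and $\beta$ frozen, $\psi$ is bounded and concave in $\epsilon$ on a fixed interval around zero. It is therefore continuous in $\epsilon$ in the supremum norm, and it vanishes at $\epsilon=0$. By continuity, $\operatorname{osc}\psi\le C\epsilon$ for all small $\epsilon$, uniformly in $\beta$.

*Step 3.* Fix a small $\delta>0$. Step 2 and (2.1) give, for small $\epsilon$,
$$\begin{gathered}M_iu-u\ge c\ \text{ if }|x_i|\le b_i-\delta,\\ \text{the minimizers in }M_iu\text{ have $i$-th coordinate }y_i\operatorname{sgn}x_i+o(1)\ \text{ if }|x_i|\ge b_i-2\delta.\end{gathered}\tag{3.1}$$
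Let $\Omega_j(\delta)$ be the set of points at which at most $j$ coordinates satisfy $|x_i|>b_i-\delta$. We prove local $C^{1,1}$ bounds on $\Omega_j(\delta)$, uniform in $\beta$ and small $\epsilon$, by induction on $j$ for all small $\delta$.

For $j=0$ these are interior estimates. Near $x\in\Omega_j(\delta)$, only the $M_i$ with $|x_i|>b_i-\delta$ can be active, and their minimizers lie in $\Omega_{j-1}(\delta/2)$. The obstacle is thus a minimum of functions with bounded Hessians, and so it is semiconcave. The local $C^{1,1}$ estimate for such obstacles [8, Chapter 1] completes the induction. See [9] for a related use of the regularity at the targets.

Let $\beta\to0$ along a subsequence. Then $u-u(0)\to w$ and $a^0+\beta\psi\to a$. The pair solves (2.2) and satisfies the stated bounds and (3.1).

*Step 4.* For strategies with finite expected cost, the Itô–Krylov formula gives
$$\mathbb E[\mathcal C_t]=at+\mathbb E[w(X_0)-w(X_t)]+\mathbb E[\mathcal R_t].$$
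Localization is justified by the bound $|w(X_s)|\le C(1+|X_0|+|B_s|+\mathcal C_s)$.

A finite average cost makes $\mathbb E|X_t|^2$ bounded along a sequence $t\to\infty$, so that average is at least $a$. Since $w$ is bounded below, localization shows that efficient strategies attain $a$. For a stationary optimal strategy the identity gives $\mathbb E[\mathcal R_t]=0$.

To construct an efficient strategy, wait until $X$ leaves $\mathcal N$. Then combine minimizing single-asset trades into one trade, until the position is in $\mathcal N$ again. By (3.1), no asset is used twice in such a combination. Coordinate $i$ must also move by at least $\ell_i/2$ between two trades of asset $i$, so trading times do not accumulate. □

### 3.2 Auxiliary estimates

From now on $\psi=w-w^0$. We have $\psi\to0$ in $C^1_{loc}$. On compact subsets of $\mathcal B$, which lie in $\mathcal N$ for small $\epsilon$, we have $\psi=O(\epsilon)$ in every $C^j$ norm. Let $\mathcal N_0$ be the component of $\mathcal N$ that contains zero.

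**Lemma 3.1.** *Let $\theta>0$, and let $\zeta$ be continuous on $\overline B_r(x)$. If $\zeta>-\theta r^2/(2d)$ and $L\zeta\le-\theta$ on $\{\zeta<0\}$, then $\zeta(x)\ge0$.*

*Proof.* Otherwise $\zeta+\theta|\cdot-x|^2/(2d)$ violates the minimum principle on $B_r(x)\cap\{\zeta<0\}$. □

**Lemma 3.2.** *Fix $\delta>0$ and let $\epsilon$ be small. If $\big||x_i|-b_i\big|\ge\delta$ for all $i$, then $w(x)=M_Tw(x)$, where $T=\{i:|x_i|>b_i\}$. Moreover, $D\psi=o(\sqrt\epsilon)$ in $L^2_{loc}$.*

*Proof.* We use induction on $|T|$, for all $\delta$. In $B_{\delta/2}(x)$, only the $M_i$ with $i\in T$ can be active. The induction hypothesis applies at their minimizers, so each $M_iw$ equals $M_Tw$.

The minimizer in $M_Tw$ is nondegenerate and lies in a compact subset of $\mathcal B$. Hence $M_Tw-w^0=O(\epsilon)$ in $C^2$, uniformly in $x$. It follows that $L(w-M_Tw)\le-c$ where $w<M_Tw$, and Lemma 3.1 gives the first assertion.

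Thus $L\psi$ is locally bounded and tends to zero almost everywhere. For a cutoff function $\zeta$,
$$\int\zeta^2AD\psi\cdot D\psi=-\int\zeta^2\psi L\psi+\tfrac12\int\psi^2L(\zeta^2)=o(\epsilon).\qquad\square$$

**Lemma 3.3.** *Suppose that, from every point of $D$, an efficient strategy makes a trade of type $(S,\sigma)$ with conditional probability at least $p$ before the uncontrolled path leaves a given bounded set. Then $\underline n(S,\sigma)\ge cp$, with $c$ depending on that set.*

*Proof.* The function $\chi-\psi$ is bounded. By (2.1) and (3.1), it does not decrease at a trade without regret. Along an efficient path outside $D$,
$$L(\chi-\psi)=L\chi+g+f-f^0+a^0-a\ge c.$$
The conditional expected time to return to $D$ is therefore bounded.

Alternate attempts to make the trade with returns to $D$. Each cycle has bounded conditional expected length, so the expected number of cycles started by time $t$ is at least $ct-1$. Each succeeds with conditional probability at least $p$, and at most one is unfinished at time $t$. □

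## 4 Proof of Theorem 2.4

After reflecting coordinates, we may assume that $\sigma=(1,\dots,1)$, so that all relevant trades are purchases. Section 4.1 uses only Assumption 2.1 and will be used again in Section 5.

### 4.1 The equation near a corner

For a set $T$ of assets, write $c_T=\sum_{i\in T}c_i$ and $\mathbf 1_T=\sum_{i\in T}e_i$. Let $x_T$ be $x$ with its other coordinates set to zero. Let $P^T$ have coordinates $-b_i$ for $i\in T$ and $-y_i$ for $i\notin T$. Define
$$V^T(x)=\sum_{i\in T}K_i-w(P^T+x)-\lambda\cdot(P^T+x),\qquad x\in Q.$$
Here $Q$ is a small cube centered at zero. It is independent of $\epsilon$, and we shall shrink it finitely many times.

The function $V^\emptyset$ is smooth and uniformly concave, and its mixed derivatives are $O(\epsilon)$. Let $\Gamma^T(x)$ be its maximizer among the points that agree with $x$ outside $T$. Set
$$G^T=V^\emptyset\circ\Gamma^T,\qquad W^T=V^T-G^T,\qquad F^T=f(P^T+\cdot)-a-LG^T.$$
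Then $W^T=(M_Tw-w)(P^T+\cdot)\ge0$. Its zero set $Z^T$ is where buying the basket $T$ is optimal. The function $G^T$ does not depend on $x_T$, and
$$F^T=\sum_{i\in T}\big(q_i(x_i-b_i)^2-a_i\big)+O(\epsilon)\ \text{ in }C^1,\qquad W^T=\sum_{i\in T}\phi_i^0(x_i)+O(\epsilon).\tag{4.1}$$
Here $\phi_i^0\in C^1$ vanishes on $(-\infty,0]$, and $(\phi_i^0)''=q_i(x_i-b_i)^2-a_i$ for $x_i>0$. The second error in (4.1) is also $o(1)$ in $C^1$.

For $T'\subset T$, put $\Pi^T_{T'}x=x_{T'}+\Gamma^T(x)_{(T')^c}$. These maps compose in the natural way, and $G^{T'}\circ\Pi^T_{T'}=G^T$. We omit their indices when they are clear.

For $T\ne\emptyset$, equation (2.2) and (3.1) become
$$\begin{gathered}W^T\ge\Psi^T:=\max_{i\in T}\max_s\big\{W^{T\setminus i}(\Pi x+se_i)-h_i^Ts^2\big\},\\ LW^T\le F^T,\quad\text{with equality on }\{W^T>\Psi^T\}.\end{gathered}\tag{4.2}$$
The last set is $\mathcal N$ in the local coordinates. The coefficient $h_i^T(x,s)$ is defined by $h_i^Ts^2=G^T(x)-G^{T\setminus i}(\Pi x+se_i)$. It is smooth and lies between positive constants. Taking $s=0$ repeatedly gives
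$$W^T\ge W^{T'}\circ\Pi,\qquad T'\subset T.\tag{4.3}$$

**Lemma 4.1.** *Let $z=o(1)$, and put $F_T=F^T(\Pi_T^Sz)$ for $T\subset S$. Then $F_T=c_T+o(1)$. For disjoint $T,T'\subset S$,*
$$F_{T\cup T'}-F_T-F_{T'}=\epsilon\sum_{i\in T,\,j\in T'}R_{ij}\ell_i\ell_j+o(\epsilon).$$

*Proof.* The first assertion follows from (4.1). The Hessian of $G^T$ at $\Pi^S_Tz$ is a Schur complement of the single matrix $D^2V^\emptyset(\Gamma^Sz)$. Hence
$$LG^T(\Pi^S_Tz)=\sum_{j\notin T}\partial_{jj}V^\emptyset(\Gamma^Sz)+O(\epsilon^{3/2}).$$
These sums cancel in $F_{T\cup T'}-F_T-F_{T'}+F_\emptyset$, and $F_\emptyset=0$. What remains is the mixed difference of $f$ over a parallelogram with sides $-\ell_T+o(1)$ and $-\ell_{T'}+o(1)$. The sides are supported exactly in $T$ and $T'$, so $f^0$ contributes nothing. □

The next lemma bounds the tilt of the trading boundaries. The precision $o(\sqrt\epsilon)$ matters, because the square of the tilt competes with the term in Lemma 4.1.

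**Lemma 4.2.** *Fix $\theta>0$ and put $\Sigma^T=\sum_{i\in T}\partial_iW^T$. There are a cube $Q$ and a number $\eta=o(\sqrt\epsilon)$ such that, in $Q$:*

*(a) $\partial_iW^T\ge0$ for $i\in T$.*

*(b) $|\partial_jW^T|\le\eta\Sigma^T$ for $j\notin T$.*

*(c) $W^T\le\theta\Sigma^T$. Also $\partial_iW^T\le\theta\Sigma^T$ if $i\in T$ and $x_i\le-o(1)$.*

*Proof.* We use induction on $|T|$, starting from $W^\emptyset=0$.

*Step 1.* Let $x$ be a contact point in (4.2), with the maximum attained at $x'=\Pi x+se_l$ for some $l\in T$. The first-order conditions say that $DV^T(x)=DV^{T\setminus l}(x')$ and that the $l$-th component is zero. Therefore
$$\partial_lW^T(x)=0,\qquad \partial_iW^T(x)=\partial_iW^{T\setminus l}(x')\quad(i\in T\setminus l).$$
In particular, $\Sigma^T(x)=\Sigma^{T\setminus l}(x')$. We also have $W^T(x)\le W^{T\setminus l}(x')$.

Uniform concavity gives $|s|\le C|\partial_lG^{T\setminus l}(x')|=C|\partial_lW^{T\setminus l}(x')|$. For $j\notin T$, the derivatives $\partial_jW^T(x)$ and $\partial_jW^{T\setminus l}(x')$ differ by at most $C|s|$. So the induction hypothesis gives (a) on the contact set. It also gives (b) there, with some $\eta'=o(\sqrt\epsilon)$.

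*Step 2.* Off the contact set, $L\partial_iW^T=\partial_iF^T\le-c$ for $i\in T$. Everywhere, $\partial_iW^T\ge-o(1)$. Lemma 3.1 gives (a).

*Step 3.* Let $j\notin T$. Off the contact set, $|L\partial_jW^T|\le C\epsilon$. Hence $\zeta=(|\partial_jW^T|-C\eta')_+$ satisfies $L\zeta\ge-C\epsilon$ throughout the cube. Its $L^2$ norm is $o(\sqrt\epsilon)$ by Lemma 3.2. The local maximum principle gives $|\partial_jW^T|\le\eta''=o(\sqrt\epsilon)$ in a smaller cube.

Choose $\eta$ with $\epsilon+\eta'+\eta''\ll\eta\ll\sqrt\epsilon$. The functions $\eta\Sigma^T\pm\partial_jW^T$ are at least $-\eta''$, and they are nonnegative on the contact set. Off that set, $L$ of each is at most $-c\eta$. Lemma 3.1 gives (b).

*Step 4.* Fix an index $i$, allowing also a dummy index that belongs to no $T$. Put
$$\zeta^T=\theta\Sigma^T-1_{\{i\in T\}}\partial_iW^T-NW^T.$$
Choose $N\ge1$ so that $L\zeta^T\le-1$ off the contact set for every $T\ne\emptyset$. Then shrink $Q$ so that $\theta(\phi_l^0)'\ge N\phi_l^0$ for all $l$.

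By (4.1), $\zeta^T\ge-o(1)$, provided $x_i\le0$ when $i\in T$. At contact points, Step 1 gives $\zeta^T(x)\ge\zeta^{T\setminus l}(x')$. Induction and Lemma 3.1, applied with radius $o(1)$, yield $\zeta^T\ge0$, provided $x_i\le-o(1)$ when $i\in T$. This proves (c). □

By (a) and (b), $W^T$ is nondecreasing in every direction $e$ with $\min_{i\in T}e_i\ge\eta\sum_{j\notin T}|e_j|$. We call this *cone monotonicity*.

Since $W^T\ge0$ has a bounded Hessian, $|DW^T|^2\le CW^T$. Together with (b), this shows that
$$\sqrt{W^T}\text{ is }C\eta\text{-Lipschitz in the coordinates outside }T.\tag{4.4}$$

**Lemma 4.3.** *Let $T\ne\emptyset$, and let $x$ and $r>0$ be small.*

*(a) $\Psi^T(x)=0$ if and only if $W^{T\setminus i}(\Pi x)=0$ for every $i\in T$.*

*(b) If $W^T(x)>0$, then $W^T(x+r\mathbf 1_T)\ge cr^2$.*

*(c) Almost surely, a trade of an efficient strategy from $P^T+Z^T$ at a positive time buys exactly the assets in $T$.*

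*Proof.* Suppose that $T'\subset T$ and $W^{T'}(\Pi x)=0$. If $e$ is supported in $T\setminus T'$, then (4.4) and uniform concavity give
$$V^{T'}(\Pi x+e)\le G^T(x)-(c-C\eta^2)|e|^2.\tag{4.5}$$
This and (4.2) prove (a).

For (b), use induction on $|T|$. Suppose first that $W^{T\setminus i}(\Pi x')>0$ for some $i\in T$ and $x'\in \overline B_{r/4}(x)$. Then (4.3) and the induction hypothesis give $W^T(x'+\frac r2\mathbf 1_T)\ge cr^2$. Otherwise $\Psi^T=0$ in that ball, and Lemma 3.1 applied to $-W^T$ gives a point $x'$ of the ball with $W^T(x')\ge cr^2$. In both cases cone monotonicity proves (b).

For (c), by (3.1) the trade buys the assets in $T\setminus T'$ for some $T'\subsetneq T$. By (4.3) and (4.5), it ends at $P^{T'}+\Pi x\in P^{T'}+Z^{T'}$. Suppose $T'\ne\emptyset$. This point is then the vertex of an open cone contained, locally, in $P^{T'}+Z^{T'}$. In that cone $Lw+f-a=F^{T'}>0$. Brownian motion spends positive time in the cone before the next trade, almost surely. This contradicts efficiency. □

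### 4.2 Global solutions

We use the following facts about $C^{1,1}$ solutions $U\ge0$ of $LU=F1_{\{U>0\}}$, where $F$ is smooth and positive [6, 10, 14].

- The free boundary is $C^1$ near any of its points at which $\{U=0\}$ has positive density.
- If $\{U=0\}$ is a Lipschitz subgraph, then the free boundary, and $U$ up to it, satisfy interior bounds in every $C^j$. The bounds depend only on the ellipticity, the Lipschitz constant, $\inf F$, and norms of $F$ and $U$.

The first fact has a standard consequence. Let $F$ be constant and let $U$ be a convex solution on $\mathbb R^d$. Suppose that zero is a free boundary point and that $\{U=0\}$ contains an open cone. Then $U$ is a *half-space solution*:
$$U=\tfrac12(v\cdot x)_+^2,\qquad v^\top Av=F.$$
Indeed, the zero set of a blow-down of $U$ is the recession cone of $\{U=0\}$. Its boundary is $C^1$ at the vertex, so it is a half-space. Hence $\{U=0\}$ is that half-space, and uniqueness for the Cauchy problem identifies $U$.

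The next lemma adapts Caffarelli's convexity argument.

**Lemma 4.4.** *Let $U$ have a bounded Hessian on $\mathbb R^d$, and let $\Psi\le U$ be convex, with $\{U=\Psi\}\ne\emptyset$. Suppose that $LU\le F$ for a constant $F$, with equality on $\{U>\Psi\}$. Then $U$ is convex.*

*Proof.* The second difference $\delta_hU=U(\cdot+h)+U(\cdot-h)-2U$ is nonnegative on the contact set and is a supersolution off it. So $\min(\delta_hU,0)$ is a supersolution on $\mathbb R^d$.

Suppose that the least eigenvalue of $D^2U$ has essential infimum $-m<0$. Choose noncontact points $x_n$ and unit vectors $e_n\to e$ with $\partial_{e_ne_n}U(x_n)\to-m$. Subtract the tangent plane at $x_n$, and rescale quadratically so that the contact set is at distance one.

In a subsequential limit $U_\infty$, the function $\partial_{ee}U_\infty$ is $L$-harmonic in $B_1$ and attains its minimum $-m$ at zero. It is therefore constant in $B_1$. So the supersolution $\min(\delta_{e/2}U_\infty,0)$ attains its global minimum $-m/4$ at zero, and it is constant on $\mathbb R^d$. But it vanishes at a limit of contact points, a contradiction. □

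**Lemma 4.5.** *Let $U$ be convex on $\mathbb R^d$, with $U(0)=0$ and $LU\le F$ for a constant $F>0$. Suppose that $U\ge\frac12(v_j\cdot x)_+^2$ for $j=1,2$, and put $J_{ij}=v_i^\top Av_j$. Then*
$$J_{12}^2\ge F\,(J_{11}+J_{22}-F).$$

*Proof.* Fix $\delta>0$. On the quarter disc $\{s,t\ge0,\ s^2+t^2\le1\}$, let
$$\Xi(s,t)=\tfrac12(s+t)^2+\delta st\log(s^2+t^2).$$
Then $\min\Xi<0$, and the diagonal entries of $D^2\Xi$ are $1+O(\delta)$.

Let $U'$ be the sum of $\delta|x|^2$ and a symmetric mollification of $U$, chosen so that $U'(0)<-\min\Xi$. Convexity gives $U'\ge U$. The function
$$(sv_1+tv_2)\cdot x-U'(x)-\Xi(s,t)$$
has a positive maximum. It is nonpositive when $(s,t)$ is on the boundary of the quarter disc, where $\Xi=\frac12(s+t)^2$. So the maximum is interior.

At the maximum, increase the diagonal of $D^2\Xi$ to obtain a positive definite matrix $M=(1+C\delta)\left(\begin{smallmatrix}1&\mu\\\mu&1\end{smallmatrix}\right)$. The second-order condition gives $D^2U'\ge(v_1,v_2)M^{-1}(v_1,v_2)^\top$. Taking the trace against $A$, with $F'=(1+C\delta)(F+2d\delta)$, we obtain
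$$F'\mu^2-2J_{12}\mu+J_{11}+J_{22}-F'\le0.$$
The discriminant of this polynomial in $\mu$ is therefore nonnegative. Let $\delta\to0$. □

Fix $z=o(1)$ and let $F_T$ be as in Lemma 4.1. A *global solution* is a family $(U^T)_{T\subset S}$ of nonnegative functions on $\mathbb R^d$ with these properties:

- The Hessians are bounded by $C$, $U^T(0)=0$, and $U^\emptyset=0$.
- System (4.2) holds with the constants $F_T$, with $h_i^T$ frozen at $(\Pi_T^Sz,0)$, and with each $\Pi$ replaced by its derivative at the corresponding point.
- Lemma 4.2(a,b) and Lemma 4.3(b) hold on all of $\mathbb R^d$.

Then (4.3), (4.4) and Lemma 4.3(a) hold as well. Each obstacle is a supremum of functions that are convex by induction, so Lemma 4.4 shows that every $U^T$ is convex.

For $x\in\mathbb R^S$, put $u_T(x)=U^T(x_T)$. These functions are nondecreasing in $x$ and in $T$. Let $\nu=(\sqrt{c_i})_{i\in S}$.

**Proposition 4.6.** *Assume the hypotheses of Theorem 2.4, and let $\epsilon$ be small. Suppose that a global solution satisfies $Du_S(\bar x)=t\nu$ for some $\bar x$ and some $t>0$. Then $u_T\equiv0$ for every $T\subsetneq S$.*

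*Proof. Step 1.* Let $E_T\subset\mathbb R^S$ be the recession cone of $\{u_T=0\}$. It contains the negative orthant. Since $u_S\ge u_S(\bar x)+t\nu\cdot(x-\bar x)$,
$$E_S\subset\{\nu\cdot x\le0\}.\tag{4.6}$$
It suffices to prove equality. In that case each $u_T$ vanishes on this half-space. If $T\ne S$, then $u_T$ is independent of some coordinate, and all $\nu_i$ are positive, so $u_T\equiv0$.

Replace $U^T$ by a subsequential limit of $r^{-2}U^T(r\,\cdot)$ as $r\to\infty$. This is again a global solution, and now $\{u_T=0\}=E_T$. Indeed, if $x\notin E_T$, then $x-s\mathbf 1_S\notin E_T$ for some $s>0$. Lemma 4.3(b) then shows that the limit at $x$ is at least $cs^2$.

*Step 2.* We claim that, for each $T\ne\emptyset$, either $E_T=\bigcap_{i\in T}E_{T\setminus i}$ or $U^T$ is a half-space solution.

Suppose that $x^\circ$ belongs to the intersection but not to $E_T$. Let $s>0$ be minimal with $x^\circ-s\mathbf 1_S\in E_T$, and put $x=(x^\circ-s\mathbf 1_S)_T$. By convexity, $U^T(\cdot+tx)$ decreases to a convex limit $U_\infty$ as $t\to\infty$.

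By cone monotonicity and Lemma 4.3(a), the obstacle vanishes in $B_{cst}(tx)$. So $U_\infty$ solves the classical obstacle problem. By Lemma 4.3(b), zero is one of its free boundary points, and its zero set contains an open cone. Thus $U_\infty=\frac12(\hat v\cdot x)_+^2$.

In $\{\hat v\cdot x>0\}$, the difference $U^T-U_\infty$ is a nonnegative supersolution, and it is $O(|x|^2)$ at zero. By Hopf's lemma it vanishes in this half-space. Monotonicity gives $U^T=0$ on the other side. This proves the claim.

*Step 3.* When $U^T=\frac12(\hat v\cdot x)_+^2$, put $v^T=\hat v_T$. By Lemmas 4.1 and 4.2,
$$v^T\ge0,\qquad|\hat v-v^T|\le C\eta,\qquad|v^T|^2=c_T+o(1).$$
By Step 2 and induction, $E_S$ is the intersection of the half-spaces $\{v^T\cdot x\le0\}$ over all such $T$. Farkas' lemma and (4.6) give a family $\mathcal T$ of these sets with
$$\nu=\sum_{T\in\mathcal T}\mu_Tv^T,\qquad\mu_T>0.\tag{4.7}$$

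Take distinct $T,T'\in\mathcal T$. By (4.3), Lemma 4.5 applies to $U^{T\cup T'}$. Its two vectors agree with $v^T$ on $T$ and with $v^{T'}$ on $T'$, respectively, and they are $O(\eta)$ elsewhere. Since $\eta$ and $A-I$ are $o(\sqrt\epsilon)$,
$$J_{11}=F_T+o(\epsilon),\qquad J_{22}=F_{T'}+o(\epsilon),\qquad J_{12}=v^T\cdot v^{T'}+o(\sqrt\epsilon).$$
Lemmas 4.1 and 4.5 now give
$$v^T\cdot v^{T'}\ge\sqrt{c_{T\cup T'}\,c_{T\cap T'}}-o(1)\qquad\text{if }T\cap T'\ne\emptyset,\tag{4.8}$$
$$\sum_{i\in T,\,j\in T'}R_{ij}\ell_i\ell_j\ge-o(1)\qquad\text{if }T\cap T'=\emptyset.\tag{4.9}$$

*Step 4.* We show that $\mathcal T$ is a partition of $S$. This is the reason for the choice of $\nu$.

Let $T\in\mathcal T$ be maximal under inclusion. Put
$$\xi=v^T-\theta\nu_T,\qquad\theta=v^T\cdot\nu_T/c_T\in[0,1+o(1)].$$
Then $\xi\cdot\nu=0$ and $\xi\cdot v^T=|\xi|^2\ge0$. If $T'$ is disjoint from $T$, then $\xi\cdot v^{T'}=0$. If $T'\ne T$ meets $T$, then (4.8) and the Cauchy–Schwarz inequality give
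$$\xi\cdot v^{T'}\ge\sqrt{c_{T\cap T'}}\big(\sqrt{c_{T\cup T'}}-\sqrt{c_{T'}}\big)-o(1)>0,$$
because $T\not\subset T'$. Taking the scalar product of (4.7) with $\xi$ excludes this last case.

Every member of $\mathcal T$ lies in a maximal one, so the members are pairwise disjoint. They cover $S$ because all $\nu_i$ are positive.

*Step 5.* Suppose that $\mathcal T$ has a member $T\ne S$. Summing (4.9) over the other members gives
$$\sum_{i\in T,\,j\in S\setminus T}R_{ij}\ell_i\ell_j\ge-o(1).$$
Reversing the signs on $T$ strictly increases the quadratic form in Theorem 2.4. So this sum is a fixed negative number, a contradiction for small $\epsilon$.

Hence $\mathcal T=\{S\}$. Then $u_S=\frac12(v^S\cdot x)_+^2$ with $v^S$ parallel to $\nu$, and equality holds in (4.6). □

### 4.3 Reaching a joint trade

We now complete the proof of Theorem 2.4. We must find a joint trading boundary that can be reached from $\mathcal N_0$. Fix $\theta$ in Lemma 4.2 with $\theta\sum\nu_i<\min\nu_i$.

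*Step 1.* Let $Q'$ be an open cube in $\mathbb R^S$, centered at zero, with closure in $Q$. Put $\Omega=\{x\in Q':P^S+x\in\mathcal N_0\}$. Let $D_SW^S$ denote the gradient in the coordinates of $S$.

For a small fixed $t_0$ and $0<t\le t_0$, the equation $D_SW^S=t\nu$ has no solution on $\partial\Omega$. There are three cases:

- Inside $Q'$, a point of $\partial\Omega$ is a contact point, so one component of the gradient vanishes.
- On an upper face of $Q'$, one component exceeds $t_0\nu_i$, by (4.1).
- On a lower face of $Q'$, Lemma 4.2(c) excludes the equation.

For $\sum\phi_i^0$, the equation with $t=t_0$ has exactly one solution. It is nondegenerate and corresponds to a point of $\mathcal B$. By $C^1$ convergence, the Brouwer degree of $D_SW^S$ on $\Omega$ at $t_0\nu$ is one. By homotopy invariance, the equation has a solution in $\Omega$ for every $t\in(0,t_0]$.

*Step 2.* Keep $\epsilon$ small and fixed. Choose solutions $x_n\to z$ for a sequence $t_n\downarrow0$. Lemma 4.2(c) and (4.1) give $W^S(z)=0$ and $z=o(1)$.

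Let $r_n>0$ be minimal with $z_n:=x_n-r_n\mathbf 1_S\in Z^S$. Monotonicity gives $r_n\le|x_n-z|\to0$. By (4.3) and the Hessian bounds, a subsequence of
$$r_n^{-2}W^T(\Pi_T^Sz_n+r_n\,\cdot),\qquad T\subset S,$$
converges in $C^1_{loc}$. The obstacles converge too, because (4.4) keeps the rescaled maximizers in (4.2) locally bounded. The limit is therefore a global solution.

Lemma 4.3(b) gives $u_S(\mathbf 1_S)>0$. The gradient $Du_S(\mathbf 1_S)$ is a nonnegative multiple of $\nu$, and it is nonzero by convexity. Proposition 4.6 gives $u_T\equiv0$ for all $T\subsetneq S$. Using Lemma 4.3(b) once more, we obtain, for large $n$,
$$W^T\big(\Pi^S_T(z_n+2r_n\mathbf 1_S)\big)=0\qquad\text{for all }T\subsetneq S.$$

*Step 3.* Fix such an $n$. By cone monotonicity and Lemma 4.3(a), $\Psi^S=0$ in a neighborhood of the segment from $x_n$ to $z_n-r_n\mathbf 1_S$. The last point is interior to $Z^S$.

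Join $D$ to $P^S+x_n$ within $\mathcal N_0$ and continue along this segment. This gives a bounded connected open set $O\supset D$ which meets the interior of $P^S+Z^S$ and satisfies $O\setminus\mathcal N\subset P^S+Z^S$.

With positive probability, uniformly over starting points in $D$, the uncontrolled path enters that interior before leaving $O$. On this event an efficient strategy must trade before the path leaves $O$, since $Lw+f-a=F^S>0$ in that interior. It cannot trade in $\mathcal N$. By Lemma 4.3(c), its first trade buys exactly the assets in $S$. Lemma 3.3 gives $\underline n(S,\sigma)>0$.

Finally, two sign vectors that are neither equal nor opposite define different linear functions of $R$. Outside finitely many hyperplanes, the minimizer is therefore unique up to sign for every $S$. □

## 5 Proof of Theorem 2.5

We again reflect coordinates so that $\sigma=(1,1)$. This multiplies $R_{12}$ and $A_{12}$ by $\sigma_1\sigma_2$.

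### 5.1 Reduction to one obstacle problem

In coordinates centered at $P^S$, put
$$W=M_Sw-w,\qquad\phi_1=M_Sw-M_2w,\qquad\phi_2=M_Sw-M_1w,\qquad F=f-a.$$
On $(-\infty,\delta_0]^2$, for a small fixed $\delta_0$, the function $\phi_i$ depends only on $x_i$, and
$$\begin{gathered}W\ge\max(\phi_1,\phi_2),\qquad LW=F\ \text{ on }\mathcal N=\{W>\max(\phi_1,\phi_2)\},\\ |W-\phi_1-\phi_2|\le C\epsilon.\end{gathered}\tag{5.1}$$
By Lemmas 3.2, 4.2 and 4.3, the zero set of $\phi_i$ is a half-line $(-\infty,\beta_i]$, and $\phi_i\ge c(x_i-\beta_i)_+^2$. Since $\phi_i=\phi_i^0+O(\epsilon)$, we have $\beta_i=O(\sqrt\epsilon)$.

The function $W^{\{1\}}$ solves the classical obstacle problem, and its zero set is a Lipschitz subgraph by Lemma 4.2. It is therefore smooth up to its free boundary, uniformly in $\epsilon$. Interpolation with Lemma 4.2(b) gives $\partial_{22}W^{\{1\}}=o(1)$, so $V^{\{1\}}$ is uniformly concave in $x_2$.

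For $x_1>\beta_1$, the maximum in $\phi_1=\max_{x_2}V^{\{1\}}-G^S$ is attained where $W^{\{1\}}>0$. By the implicit function theorem, $\phi_1$ is bounded in every $C^j([\beta_1,\delta_0])$.

Take $z=(\beta_1,\beta_2)$ in Lemma 4.1. At the free boundary point $\Pi z$, the leading term of $W^{\{1\}}$ is $\frac12(v\cdot x)_+^2$, with $v^\top Av=F_{\{1\}}$ and $v_2=O(\eta)$. Maximizing in $x_2$ gives
$$\phi_1''(\beta_1+)=v_1^2+O(\eta^2)=F_{\{1\}}+o(\epsilon).$$
The same statements hold for $\phi_2$.

On $[\beta_i,\delta_0]$, the function $\phi_i$ is within $C\epsilon$ of the polynomial that defines $\phi_i^0$ on the positive axis. By interpolation, their second derivatives differ by $O(\epsilon^{9/10})$. Hence $F-\phi_1''-\phi_2''$ is $O(\epsilon^{9/10})$ and uniformly Lipschitz for $x_i\ge\beta_i$. Its value at $z$ is given by Lemma 4.1.

We now move the origin to $z$. This is the point $x^*$ of the theorem. Since $\min(\epsilon^{9/10},|x|)\le\epsilon^{27/40}|x|^{1/4}$, we obtain
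$$F-\phi_1''-\phi_2''=\epsilon R_{12}\ell_1\ell_2+o(\epsilon)+o(\epsilon^{2/3})|x|^{1/4},\qquad x_1,x_2>0.\tag{5.2}$$

Throughout the region of (5.1), $F-\phi_i''\ge c$. This has two consequences. First, an efficient path in this region stays in $\overline{\mathcal N}$ between trades. Second, Lemma 3.1 gives the following test:
$$\text{if }\max(\phi_1,\phi_2)=\phi_i\text{ and }W-\phi_i<cs^2\text{ on }\overline B_s(x),\text{ then }x\notin\mathcal N.\tag{5.3}$$
In particular, after decreasing $\delta_0$, every point of $\mathcal N$ in this region satisfies $\min_ix_i\ge-C\sqrt\epsilon$.

### 5.2 Barriers

We construct the barriers in the dual variable $p=DW$, where the unknown domain becomes a quadrant. Let $\Phi_i$ be the Legendre transform of $\phi_i$. Write $p_i=c_iz_i$, let $(r,\theta)$ be the polar coordinates of $z$, and put
$$\mathcal D=\{p_1,p_2\ge0,\ r\le r_0\}.$$
Here $r_0$ is small and fixed. We choose a small $\delta>0$, then a large $N$, and finally let $\epsilon\to0$.

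*Step 1.* The function $\omega_0=\frac\pi8+\frac12(\theta-\frac\pi4)\cos2\theta$ vanishes at $0$ and $\pi/2$, and
$$\omega_0''+4\omega_0=\tfrac\pi2-2\sin2\theta.$$
Let $\omega_1$ solve $\omega_1''+\frac{81}{16}\omega_1=-1$ with boundary values one. Choose $C_1$ so that
$$\varphi_1=r^{9/4}\omega_1(\theta)+C_1r_0^{1/4}z_1z_2$$
is positive on $\mathcal D\setminus\{0\}$. For a function $\mu$ of $\log r$, define
$$\Xi^\pm=\Phi_1(p_1)+\Phi_2(p_2)+\varphi^\pm,\qquad\varphi^\pm=\mu z_1z_2+\mu'r^2\omega_0\pm\epsilon^{2/3}\varphi_1.$$
Primes on $\mu$ denote derivatives in $\log r$. Direct calculation gives
$$\Delta_z\varphi^\pm=\tfrac\pi2\mu'\mp\epsilon^{2/3}r^{1/4}+O(|\mu''|+|\mu'''|).\tag{5.4}$$

Put
$$H_\epsilon(\mu)=\frac\epsilon\kappa H\Big(\frac{\kappa\mu}{\sqrt\epsilon}\Big)=\kappa\mu^2-2\bar A\sqrt\epsilon\,\mu-\epsilon R_{12}\ell_1\ell_2.$$
For $\Xi^\pm$, let $\mu$ solve
$$\tfrac\pi2\mu'=\Theta^\pm(\mu),\qquad\mu(\log r_0)=0.$$
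In case (ii), take $\Theta^\pm=H_\epsilon\mp\delta\epsilon$. In case (i), take
$$\Theta^+=\frac{(1-\delta)H_\epsilon}{1+NH_\epsilon},\qquad\Theta^-=(1+\delta)H_\epsilon\cdot\iota\Big(\frac{\kappa\mu}{N\sqrt\epsilon}\Big),$$
where $\iota$ is a smooth cutoff equal to one on $[-1,\infty)$ and zero on $(-\infty,-2]$.

For three of these four choices, $\mu=O(\sqrt\epsilon)$, $\mu'=O(\epsilon)$ and $\mu'',\mu'''=O(\epsilon^{3/2})$ on all of $\mathcal D$.

The exception is $\Theta^+$ in case (i). There $\mu\le0$, and $H_\epsilon(\mu)$ is comparable to $Y:=\mu^2+\epsilon$. Also $|(\Theta^+)'|\le CN^{-1/2}$ and $|(\Theta^+)''|\le C$. With constants independent of $N$, it follows that
$$|\mu'|\le\frac{CY}{1+NY},\qquad|\mu''|+|\mu'''|\le\frac{C|\mu'|}{\sqrt N},\qquad|\mu\mu'|+|\mu'|^2\le\frac{CY}{\sqrt N}.\tag{5.5}$$

*Step 2.* Set $r_-=0$ in case (ii). In case (i), let $r_-$ be the radius at which the cutoff in $\Theta^-$ begins to act. We claim that
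$$\begin{aligned}\operatorname{Tr}\big[A(D^2\Xi^+)^{-1}\big]&>F(D\Xi^+)&&\text{wherever }D^2\Xi^+>0,\\ \operatorname{Tr}\big[A(D^2\Xi^-)^{-1}\big]&<F(D\Xi^-)&&\text{for }r>r_-.\end{aligned}\tag{5.6}$$

Write $M=D_p^2\Xi^\pm$ and $\gamma_i=1/\Phi_i''=c_i+O(r)+o(1)$. With $e=|\mu'|+|\mu''|+|\mu'''|$, we have
$$M_{ii}=\frac1{\gamma_i}+\frac{\partial_{z_iz_i}\varphi^\pm}{c_i^2},\qquad\partial_{z_iz_i}\varphi^\pm=O(e+\epsilon^{2/3}r^{1/4}),\qquad M_{12}=\frac{\mu+O(e+\epsilon^{2/3})}{c_1c_2}.$$
In particular, $M\ge0$ forces $|\mu|\le C$. For $M>0$,
$$\operatorname{Tr}[AM^{-1}]=\Big(\frac1{M_{11}}+\frac1{M_{22}}-\frac{2A_{12}M_{12}}{M_{11}M_{22}}\Big)\frac1{1-s},\qquad s=\frac{M_{12}^2}{M_{11}M_{22}}.$$
Replace $(1-s)^{-1}$ by $1+s$. This decreases the expression, and changes it by $O(\epsilon^2)$ if $\mu=O(\sqrt\epsilon)$.

Now expand, using (5.4) and using (5.2) at the point $(\Phi_1',\Phi_2')$. After subtracting $F(D\Xi^\pm)$, the result is
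$$H_\epsilon(\mu)-\Theta^\pm(\mu)\pm\epsilon^{2/3}r^{1/4}+\mathcal E,$$
where
$$|\mathcal E|\le o(1)\big(Y+\epsilon^{2/3}r^{1/4}\big)+C\big(|\mu|e+e^2+|\mu''|+|\mu'''|\big)+Cr\big(|\mu|+Y+\epsilon^{2/3}\big).$$

We absorb these errors in turn. The term $Cr\epsilon^{2/3}$ is at most $\frac14\epsilon^{2/3}r^{1/4}$ if $r_0$ is small. For $r\le\epsilon^2$, the term $r(|\mu|+Y)$ is $O(\epsilon^2)$. For $r\ge\epsilon^2$, the differential equation gives $|\mu|\le C\epsilon\log(1/\epsilon)$, so this term is $o(\epsilon^{2/3})r^{1/4}$.

The middle term is $o(\epsilon)$ for the three ordinary choices. For the exceptional choice it is at most $CY/\sqrt N$, by (5.5). Finally, $\pm(H_\epsilon-\Theta^\pm)\ge c\delta Y$ in the stated ranges. This proves (5.6).

*Step 3.* We claim that
$$W(x)\ge p\cdot x-\Xi^+(p),\qquad x\in\overline Q,\ p\in\mathcal D.\tag{5.7}$$
Otherwise $p\cdot x-W(x)-\Xi^+(p)$ has a positive maximum. At this maximum $p$ is not on an axis, because $\varphi^+\ge0$ there and $W\ge\phi_i$. It is not on the arc $r=r_0$, because $\varphi^+\ge c\epsilon^{2/3}$ there and (5.1) holds.

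So $p$ is interior, $x=D\Xi^+(p)$ and $D^2\Xi^+(p)\ge0$. Then $|\mu|\le C$ and $|x|\le Cr_0$, so $x$ is interior too. Both components of $DW(x)=p$ are positive, which implies $x\in\mathcal N$. The second-order condition gives $D^2\Xi^+>0$ and $D^2W\ge(D^2\Xi^+)^{-1}$. This contradicts (5.6).

*Step 4.* Let
$$\overline W(x)=\max_{p\in\mathcal D}\{p\cdot x-\Xi^-(p)\}.$$
Since $\Xi^-$ is uniformly convex, $\overline W\in C^{1,1}$ and $0\le D^2\overline W\le\operatorname{diag}(c_i)+(Cr_0+o(1))I$. Choose a fixed $r_1\ll r_0$. For $|x|\le r_1$, the maximizer satisfies $r\le C|x|<r_0$, and $\overline W\ge\max(\phi_1,\phi_2)$.

Where the maximizer lies on an axis, one component of $D\overline W$ vanishes. Almost everywhere on that set,
$$L\overline W\le\max_ic_i+Cr_0+o(1)<F.$$
Elsewhere $x=D\Xi^-(p)$, and (5.6) gives $L\overline W\le F$ unless $|x|\le Cr_-$. Hence
$$L(W-\overline W)\ge-C1_{\{|x|\le Cr_-\}}\qquad\text{on }\{W>\overline W\}.$$

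On $|x|=r_1$ we have $W\le\overline W$. This is clear outside $\mathcal N$. At points of $\mathcal N$ we have $\min x_i\ge-C\sqrt\epsilon$, and the choice $p_i=\phi_i'(x_i)$ gives $\overline W\ge\phi_1+\phi_2+c\epsilon^{2/3}\ge W$.

Comparison with the Green potential of the small disc yields
$$W\le\overline W+Cr_-^2\log(1/r_-),\qquad|x|\le r_1.\tag{5.8}$$
The last term is zero in case (ii).

Put $\bar r=r_-\log(1/r_-)$, again with the value zero in case (ii). We have $\overline W\le\phi_1+\phi_2+o(1)|x|^2$. So (5.8) and (5.3), together with the bound $\min x_i\ge-C\sqrt\epsilon$ away from the origin, give
$$x\in\mathcal N,\quad|x|>\bar r\quad\Longrightarrow\quad\min_ix_i\ge-o(1)|x|.\tag{5.9}$$

A joint purchase without regret starts in $\{W=0\}\subset(-\infty,0]^2$. For an efficient strategy at a positive time, it also starts in $\overline{\mathcal N}$. By (5.9), it starts in $\{|x|\le\bar r\}$.

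### 5.3 The angle of a persistent corner

In case (ii), $\bar r=0$. Planar Brownian motion does not hit points, so there are no joint purchases after time zero.

Keep $\epsilon$ fixed and let $r\to0$. The solutions $\mu$ converge to the larger roots of $\Theta^\pm$, which are
$$\mu^\pm=\sqrt\epsilon\,(y_*+O(\delta))/\kappa.$$
Up to errors that are $o(r^2)$ as $r\to0$, the barriers are therefore the quadratic forms
$$\Xi_0^\pm(p)=\sum_i\frac{p_i^2}{2\phi_i''(0+)}+\frac{\mu^\pm p_1p_2}{c_1c_2}.$$
The conjugate of $\Xi_0^\pm$ over the quadrant is homogeneous of degree two. It exceeds $\max_i\frac12\phi_i''(0+)(x_i)_+^2$ on the sector $D\Xi_0^\pm((0,\infty)^2)$, and equals it elsewhere.

The sides of this sector make signed angles $(1+o(1))\mu^\pm/c_2$ and $(1+o(1))\mu^\pm/c_1$ with the axes. Its opening is therefore
$$\frac\pi2-(y_*+O(\delta)+o(1))\sqrt\epsilon.$$
By (5.7), near the origin $\mathcal N$ contains every sector strictly inside the sector of $\Xi_0^+$. By (5.8) and (5.3), it is contained near the origin in every sector strictly containing that of $\Xi_0^-$. Since $\delta$ is arbitrary, this proves (ii).

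### 5.4 The frequency of joint trades

In case (i), put
$$\Lambda=\frac{\pi}{2\sqrt\epsilon}\int_{-\infty}^0\frac{dy}{H(y)}.$$
For $\Xi^+$ we have $\mu\to-\infty$ as $r\to0$. Choose a constant $C_2$ so that $\Xi^+\le-r^2$ on the diagonal $z_1=z_2$ when $\mu=-C_2$. Let $r_+$ be the radius at which this value is reached. Then (5.7) gives $W(0)\ge r_+^2$.

Separation of variables gives
$$\log\frac{r_0}{r_+}=\frac{\pi}{2(1-\delta)}\int_{-C_2}^0\Big(\frac1{H_\epsilon}+N\Big)d\mu,\qquad\log\frac{r_0}{r_-}=\frac{\pi}{2(1+\delta)\sqrt\epsilon}\int_{-N}^0\frac{dy}{H}.$$
For large $N$ and small $\epsilon$, we thus have $r_+<r_-<\bar r$, and all three are $e^{-(1+O(\delta))\Lambda}$.

We use the usual estimate for planar Brownian motion in a truncated sector of opening $\gamma$. The probability of crossing between two radii with ratio $s<1/2$, without leaving the sector, is at most $Cs^{\pi/\gamma}$. It is at least $cs^{\pi/\gamma}$ for a crossing between the middle thirds of the two arcs. Since $A=I+o(1)$, the exponent for a sector of opening $\pi/2+O(\delta)$ is $2+O(\delta)$.

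*Upper bound.* Every trade ends outside $\{|x|\le r_1\}$. The expected number of passages from $|x|=r_1$ to $|x|=r_1/2$ by time $t$ is $O(1+t)$, since each requires a Brownian displacement of fixed size. To make a joint purchase before returning to $|x|=r_1$, the path must reach $|x|\le\bar r$ within the sector (5.9). Therefore
$$\overline n(S,\sigma)\le C\bar r^{\,2-o(1)}\le e^{-(2-C\delta)\Lambda}.$$

*Lower bound.* Take $p_i=\phi_i'(x_i)$ in (5.7). Since $\mu\le0$ and $|\mu'|\le C/N$,
$$W\ge\phi_1+\phi_2-(C/N+o(1))|x|^2.$$
For large $N$, the region $\mathcal N$ therefore contains the sector $\{\min x_i>\delta|x|,\ |x|<r_1\}$. It also contains the disc $\{|x|<cr_+\}$, because $W(0)\ge r_+^2$ and $\sqrt W$ is Lipschitz.

From $D$, the uncontrolled path reaches the middle of this sector within $\mathcal N$ with probability at least $c$. It then follows the sector to radius $cr_+/2$ with probability at least $cr_+^{2+C\delta}$. With probability at least $c$, it crosses the disc to the middle of the negative quadrant. Finally, it stays in that quadrant until radius $2\bar r$ with probability at least $c(r_+/\bar r)^3\ge e^{-C\delta\Lambda}$.

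In the negative quadrant, the complement of $\mathcal N$ is $\{W=0\}$. By (5.9), the path ends in the interior of this set. An efficient strategy must therefore trade, and its first trade is a joint purchase by Lemma 4.3(c). Lemma 3.3 gives
$$\underline n(S,\sigma)\ge e^{-(2+C\delta)\Lambda}.$$
Since $\delta$ is arbitrary, this proves (i). □
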